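# Goal-Driven Query Answering for Existential Rules with Equality and Finite Universal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Benedikt, Motik, and Tsamoura showed how to answer queries over existential rules with equality (TGDs and EGDs) in a goal-driven way, provided that the Skolem chase of the singularized rules terminates on all base instances. We assume only that the rules and the given base instance have a finite universal model, which is necessary for any chase variant to terminate on them. The obstacle is that inferences irrelevant to the query can be the ones that stop the chase. We present a relevance analysis and a magic sets transformation that also request the heads of suitably chosen TGDs. Together they preserve query answers and the existence of a finite universal model, so the core chase can evaluate their output. If all heads with existential quantifiers are requested, the computed model has no more nulls than any finite universal model of the input. In that case, termination of all fair restricted chase sequences, or of all fair Datalog-first ones, is preserved as well.

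## 1 Introduction

*Existential rules with equality*, that is, tuple- and equality-generating dependencies (TGDs and EGDs), can assert that unnamed objects exist and that two names denote the same object. A query $Q$ over such rules $\Sigma$ and a base instance $B$ can be answered in a *universal model*, which is built by the *chase* (Fagin et al. 2005). Chase variants differ in when they stop. The Skolem chase (Marnette 2009) invents witnesses without looking for existing ones, whereas the restricted chase looks first. The core chase stops exactly when $\Sigma\cup B$ has a finite universal model (Deutsch, Nash, and Remmel 2008), and no variant can stop otherwise.

A single query often needs little of a universal model. *Magic sets* (Bancilhon et al. 1986; Beeri and Ramakrishnan 1991) exploit this by rewriting the rules so that they fire only on request. The method has been adapted to Shy TGDs (Alviano et al. 2012), and jointly-weakly-sticky TGDs are closed under it (Bertossi and Milani 2021).

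The closest work is by Benedikt, Motik, and Tsamoura (2018), who handle arbitrary EGDs by combining *singularization* (Marnette 2009), a relevance analysis, and magic sets. Their main theorem says that this pipeline terminates with the correct answers if the Skolem chase of the singularized rules terminates on *every* base instance. Tsamoura and Motik (2024) extend the pipeline to second-order dependencies, again selecting inferences by their contribution to answers.

This termination assumption is strong. It fails for some rule sets whose restricted chase always terminates (Carral and Urbani 2020). It also confines the method to polynomial-time queries (Marnette 2009), whereas TGDs whose restricted chase always terminates express every decidable homomorphism-closed Boolean query (Bourgaux et al. 2021). The more general forms of termination are fragile, however, and even routine normalizations can destroy them (Carral et al. 2022). We know of no goal-driven transformation that has been shown to preserve them, even without EGDs.

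In this paper we give such a transformation. It treats the head of every fired TGD from a set $W$ of *watched* TGDs as a further query. For its output $P$, we prove the following.

- $P\cup B$ and $\Sigma\cup B$ always have the same answers (Theorem 4).
- If $W$ is *adequate* and $\Sigma\cup B$ has a finite universal model, then so does $P\cup B$, and our algorithm terminates with precisely the answers. We also characterize exactly when it terminates (Theorems 5 and 6). An adequate $W$ can be computed from $\Sigma$ in polynomial time, and $W=\emptyset$ is adequate under the assumption of Benedikt et al.
- If all TGDs with existential quantifiers are watched, the computed model has no more nulls than any finite universal model of $\Sigma\cup B$ (Theorem 8). Moreover, if all fair restricted chase sequences of $\Sigma$ on $B$ are finite, then so are those of $P$, and likewise for fair Datalog-first sequences (Theorem 9).

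Termination alone could be obtained by running the full chase in parallel, but that gives up the pruning whenever the pruned rules diverge. Our results concern the pruned rules themselves. All proofs are in the appendix.

## 2 Preliminaries

**Instances.** A *ground term* is a constant or a null. A *fact* is a relational atom $R(\vec s)$ or an equality $s\approx t$ over ground terms. An *instance* is a countable set of facts, and a *base instance* is a finite instance without nulls. We do not make the unique name assumption.

For an instance $I$, let $\sim_I$ be the least equivalence on ground terms that contains the equalities of $I$. We extend it argumentwise to tuples and relational facts. We write $I\models s\approx t$ if $s\sim_I t$, and $I\models F$ for relational $F$ if $F\sim_I F'$ for some $F'\in I$. A *homomorphism* $h:I\to J$ is a map on ground terms that fixes constants and satisfies $J\models h(F)$ for each $F\in I$. Then $I\models F$ implies $J\models h(F)$, so homomorphisms compose.

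**Rules.** A TGD has the form $\lambda\to\exists\vec y.\rho$ and an EGD has the form $\lambda\to t_1\approx t_2$. Here $\lambda$ and $\rho$ are conjunctions of relational atoms over constants and variables. The variables $\vec y$ occur in $\rho$, and all others occur in the *body* $\lambda$. The *frontier* $\vec x$ lists the variables shared by body and head. A TGD is *generating* if $\vec y$ is nonempty. All other rules, EGDs included, are *Datalog rules*. Rule sets are finite. The set $\mathsf{join}(r)$ consists of the constants in the body of $r$ and the variables that occur there at least twice.

For each body variable of each rule we fix one of its body occurrences, called its *anchor*. This amounts to choosing a singularization: the anchor is the occurrence that singularization does not rename.

**The chase.** A *match* of $A_1\wedge\dots\wedge A_n$ in $I$ is a pair $(\sigma,\vec F)$ of a substitution and facts $F_j\in I$ with $F_j\sim_I\sigma(A_j)$. A *trigger* for a rule is a match of its body in which, for each variable $x$, the matched fact has exactly $\sigma(x)$ at the anchor of $x$. Every match of a body becomes a trigger once $\sigma$ is adjusted within the classes of $\sim_I$. A trigger is *active* if no extension of $\sigma$ makes the head true in $I$. It *produces* the head facts under $\sigma$, where each existential variable $y$ of a TGD $\tau$ receives a fresh null of *type* $(\tau,y)$. *Applying* the trigger adds these facts.

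A *model* of $\Sigma\cup B$ is an instance that satisfies $B$ and has no active trigger. An instance is *sound* for $\Sigma\cup B$ if it has a homomorphism to every model, and a *universal model* is a sound model. Applying triggers to $B$, whether active or not, yields only sound instances, also in the limit. A query is given by a predicate $Q$. A tuple $\vec a$ of constants is an *answer* if $Q(\vec a)$ holds in all models or, equivalently, in a universal one.

A *chase sequence* of $\Sigma$ on $B$ starts from $B$ and applies one active trigger per step. Modulo $\sim$, this is the usual restricted chase. Its *result* is the union of its members, and the sequence is *fair* if the result is a model. Fair sequences exist from any starting instance. A sequence is *Datalog-first* (Carral, Dragoste, and Krötzsch 2017) if it applies generating TGDs only when no Datalog rule has an active trigger.

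A *retract* of $I$ is the image $e(I)$ of an idempotent homomorphism $e:I\to I$. We use the following simple form of the core chase. Procedure $\mathsf{core}(\Sigma,B)$ follows a fair chase sequence until some retract of the current instance is a model, and it returns such a retract with fewest nulls. The next statement is essentially due to Deutsch, Nash, and Remmel (2008). We include a proof because our EGDs may equate constants.

**Proposition 1.** *Procedure $\mathsf{core}(\Sigma,B)$ terminates iff $\Sigma\cup B$ has a finite universal model. It then returns a finite universal model with the least possible number of nulls.*

## 3 Motivation and Overview

Let $\Sigma^{ex}$ consist of the following rules, and let $B_n=\{A(a_1)\}\cup\{R(a_i,b_i)\mid 1\le i\le n\}$ for $n\ge1$.

$$A(w)\wedge R(w,x)\to Q(w)\tag{1}$$
$$R(w,x)\to\exists y,z.\;S(x,y)\wedge R(w,y)\wedge T(y,z)\tag{2}$$
$$T(x,y)\to S(x,y)\tag{3}$$
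$$T(x,y)\to x\approx y\tag{4}$$

The only answer is $a_1$, and rules (3) and (4) contribute nothing to it. Yet they stop the chase: they put an $S$-loop on each null created by (2), which makes that null its own witness.

**Proposition 2.**

1. *Every Datalog-first chase sequence of $\Sigma^{ex}$ on any base instance is finite. Every universal model of $\Sigma^{ex}\cup B_n$ has at least $n$ nulls.*
2. *If (3) or (4) is deleted, the remaining rules and $B_n$ have no finite universal model.*
3. *The algorithm of Benedikt et al. does not terminate on $\Sigma^{ex}$ and $B_n$, even if its relevance analysis is skipped or run with constants in place of Skolem terms.*

Thus the full chase does work that grows with $n$, and the existing pipeline diverges. By item 2, switching to a stronger chase does not make it safe to drop rules that are irrelevant to the query. Our method creates just two nulls on this input, for every $n$.

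The idea is as follows. When a watched TGD $\lambda\to\exists\vec y.\rho(\vec x,\vec y)$ is requested and its body holds for $\vec x=\vec a$, we also request every match of $\rho(\vec a,\vec y)$ and every equality on the terms of these matches. The pruned rules then see all witnesses for this head that the original rules could provide. The new requests can fire more TGDs and cause further requests, and our main task is to show that this feedback does not itself cause divergence.

**Algorithm 1.** Answer $Q$ over $\Sigma$ and $B$.

1. Choose a set $W$ that is adequate for $\Sigma$ and $B$ (Section 4).
2. $\Sigma':=\mathsf{relevance}(\Sigma,B,W)$ (Section 5).
3. $P:=\mathsf{magic}(\Sigma',W)$ (Section 6).
4. $U:=\mathsf{core}(P,B)$.
5. Output each tuple $\vec a$ of constants with $U\models Q(\vec a)$.

## 4 Watched Rules

Watching a TGD costs work, so we identify which TGDs can be left unwatched. Let $\mathsf{Sk}(\Sigma,B)$ be the least superset of $B$ that is closed under all triggers of $\Sigma$, active or not, where the Skolem term $f_{\tau,y}(\sigma(\vec x))$ serves as the null of type $(\tau,y)$. Every trigger matches the singularized body of its rule, so $\mathsf{Sk}(\Sigma,B)$ is contained in the Skolem chase of the singularized rules with reflexivity, symmetry, and transitivity. Under the assumption of Benedikt et al., it is therefore a finite universal model.

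**Definition 1.** Let $W$ be a set of generating TGDs of $\Sigma$. Constants and terms $f_{\tau,y}(\vec t)$ with $\tau\in W$ have *rank* 0. If $\tau\notin W$, the rank of $f_{\tau,y}(\vec t)$ is one plus the largest rank in $\vec t$, or 1 if $\vec t$ is empty. The set $W$ is *adequate* for $\Sigma$ and $B$ if, among the terms of $\mathsf{Sk}(\Sigma,B)$,

- (a) all arguments of each term $f_{\tau,y}(\vec t)$ with $\tau\in W$ have rank 0, and
- (b) the ranks are bounded.

To compute an adequate set, we use the dependency graph of Fagin et al. (2005), restricted to anchors. Its nodes are predicate positions. For each TGD and each frontier variable $x$ anchored at position $q$, it has an ordinary edge from $q$ to each head position of $x$, and a *special* edge from $q$ to each head position of an existential variable. Let $W_{cyc}$ contain each TGD that has an existential variable at a position from which a cycle with a special edge is reachable. Let $W_{all}$ contain all generating TGDs.

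**Proposition 3.** *The sets $W_{all}$ and $W_{cyc}$ are adequate for $\Sigma$ and every $B$. The set $W_{cyc}$ is computable in polynomial time, and it is empty if $\Sigma$ is weakly acyclic. If $\mathsf{Sk}(\Sigma,B)$ is finite, then $\emptyset$ is adequate for $\Sigma$ and $B$.*

**Example 1.** In $\Sigma^{ex}$, the second position of $R$ has a special loop. Both $W_{cyc}$ and $W_{all}$ consist of rule (2).

## 5 Relevance Analysis

Following Benedikt et al., we discard rules by reasoning backwards over an *abstraction*. This is a base instance $B'$ together with a map $\eta$ on constants that fixes the constants of $\Sigma$ and satisfies $\eta(B)\subseteq B'$. For example, $\eta$ can send all other constants to a single constant $*$.

We extend $\eta$ by sending each null of type $(\tau,y)$ to a fresh constant $c_{\tau,y}$. Let $\mathcal A$ be the least superset of $B'$ that is closed under all triggers of $\Sigma$, with $c_{\tau,y}$ in place of fresh nulls. This instance is always finite.

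**Algorithm 2.** $\mathsf{relevance}(\Sigma,B,W)$ applies the following steps exhaustively and returns the marked rules.

- **(R1)** If $Q(\vec s)\in\mathcal A$ and each $s_i$ is $\sim_{\mathcal A}$-equivalent to a constant not of the form $c_{\tau,y}$, mark $Q(\vec s)$ and all $s_i$.
- **(R2)** If an equality in $\mathcal A$ contains a marked term, mark the equality and both of its terms.
- **(R3)** If a trigger $(\sigma,\vec F)$ for $r$ in $\mathcal A$ produces a marked fact, mark $r$, the facts $\vec F$, and the terms $\sigma(\mathsf{join}(r))$.
- **(R4)** If $\tau\in W$ is marked and $(\sigma,\vec F)$ is a match of its head conjunction $\rho$ in $\mathcal A$, mark the facts $\vec F$ and $\sigma(t)$ for each term $t$ of $\rho$.

Steps (R1)–(R3) adapt the analysis of Benedikt et al. Step (R4) is new, and it keeps the rules that might supply a witness for a watched TGD. We prove correctness jointly with the next transformation.

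**Example 2.** Let $B'=\{A(*),R(*,*)\}$, and let $c$ and $d$ stand for the variables $y$ and $z$ of (2). Then $\mathcal A$ extends $B'$ with $Q(*)$, $S(*,c)$, $R(*,c)$, $T(c,d)$, $S(c,c)$, $S(c,d)$, and $c\approx d$. Steps (R1)–(R3) alone keep only rules (1) and (2). Step (R4) marks $S(c,d)$ and $c$, which causes (3) and (4) to be kept too.

## 6 Magic Sets with Head Requests

Our transformation works on TGDs directly, because Skolemization would hide the fact that a head can have several witnesses.

**Definition 2.** An *adornment* for an $n$-ary relational predicate $R$ is a word $\alpha\in\{\mathsf b,\mathsf f\}^n$, and $\vec t^{\,\alpha}$ is the subtuple of $\vec t$ at the positions labelled $\mathsf b$. The *magic predicates* are fresh predicates $m_R^\alpha$, with one argument per $\mathsf b$, and a fresh unary predicate $m_\approx$. The *guards* of a TGD are the atoms $m_R^\alpha(\vec t^{\,\alpha})$ such that $R(\vec t)$ is a head atom and $\vec t^{\,\alpha}$ contains no existential variable. The guards of an EGD with head $t_1\approx t_2$ are $m_\approx(t_1)$ and $m_\approx(t_2)$.

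A fact $m_R^\alpha(\vec s)$ requests the $R$-facts with $\vec s$ at the bound positions, and $m_\approx(s)$ requests the equalities on $s$. Ignoring requests that bind an existential variable is due to Alviano et al. (2012). Using one unary magic predicate for both sides of $\approx$ is due to Benedikt et al.

Each generating TGD $r$ also gets a fresh predicate $p_r$, which collects the frontier values at which $r$ must be satisfied. These and the magic predicates are *auxiliary*, and $I^-$ denotes $I$ without its auxiliary facts.

**Algorithm 3.** $\mathsf{magic}(\Sigma',W)$

```
 1  P := { → m_Q^{f…f} } ∪ { Q(x_1,…,x_k) → m_≈(x_i) | 1 ≤ i ≤ k }
 2  for each magic predicate m that comes to occur in P, once:
 3    for each r ∈ Σ' with body λ, and each guard G of r with predicate m:
 4      request(G, λ, join(r))
 5      if r is a Datalog rule with head H: add G ∧ λ → H
 6      if r is a generating TGD λ → ∃y.ρ with frontier x:
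 7        add G ∧ λ → p_r(x)  and  p_r(x) → ∃y.ρ
 8        if r ∈ W: request(p_r(x), ρ, the set of all terms of ρ)
 9  return P

    procedure request(G, φ, Z)
10    order the atoms of φ as A_1,…,A_n in any way, and let V_j consist of
        all constants and the variables of G, A_1,…,A_j   (0 ≤ j ≤ n)
11    for each t ∈ Z ∩ V_0: add G → m_≈(t)
12    for j = 1,…,n, where A_j = R(t):
13      choose any adornment γ with t^γ ⊆ V_{j-1}
14      add G ∧ A_1 ∧ … ∧ A_{j-1} → m_R^γ(t^γ)
15      for each z ∈ Z ∩ (V_j \ V_{j-1}):
          add G ∧ A_1 ∧ … ∧ A_{j-1} ∧ A_j° → m_≈(z)
```

The rules with body $G\wedge\lambda$ in lines 5 and 7 keep the anchors of $r$. The atom $A_j^\circ$ is obtained from $A_j$ by replacing, for each variable outside $V_{j-1}$, every occurrence but the first with a distinct fresh variable. This lets an atom such as $R(z,z)$ request the equalities that it needs in order to match.

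Lines 10 and 13 embody the sideways information passing strategy. If line 13 binds at most a fixed number of positions, $P$ has polynomial size. The essential addition is line 8, which is never used when $W=\emptyset$.

From now on, $P=\mathsf{magic}(\mathsf{relevance}(\Sigma,B,W),W)$. All results hold for every choice of anchors, abstraction, orderings, and adornments.

**Theorem 4.** *For each rule set $\Sigma$, base instance $B$, and set $W$ of generating TGDs, $Q$ has the same answers on $P\cup B$ as on $\Sigma\cup B$.*

**Theorem 5.** *Let $W$ be adequate for $\Sigma$ and $B$, and let $M$ be the result of a fair chase sequence of $P$ on $B$. Then $P\cup B$ has a finite universal model iff*

$$M^-\text{ has a homomorphism to a finite instance that is sound for }\Sigma\cup B.\tag{$\dagger$}$$

*Condition $(\dagger)$ holds whenever $\Sigma\cup B$ has a finite universal model.*

The finite instance in $(\dagger)$ need not be a model, and it may use any consequence of $\Sigma\cup B$, including those that $P$ prunes. So if the original rules can fold the requested facts into something finite, the pruned rules can do so as well.

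**Example 3.** We order atoms from left to right and bind as many positions as possible. Rule (1) yields $m_Q^{\mathsf f}\wedge A(w)\to m_R^{\mathsf{bf}}(w)$. Rule (2) then yields

$$m_R^{\mathsf{bf}}(w)\wedge R(w,x)\to p(w,x),\qquad p(w,x)\to\exists y,z.\;S(x,y)\wedge R(w,y)\wedge T(y,z).$$

Line 8 adds, among other rules, $p(w,x)\to m_S^{\mathsf{bf}}(x)$ and $p(w,x)\to m_\approx(x)$. These feed the guarded versions of (3) and (4):

$$m_S^{\mathsf{bf}}(x)\wedge T(x,y)\to S(x,y),\qquad m_\approx(x)\wedge T(x,y)\to x\approx y.$$

On $B_n$, a Datalog-first chase derives $p(a_1,b_1)$ and then $S(b_1,\nu)$, $R(a_1,\nu)$, and $T(\nu,\nu')$ for fresh nulls $\nu,\nu'$. Next it derives $p(a_1,\nu)$, $S(\nu,\nu')$, and $\nu\approx\nu'$, so the trigger on $p(a_1,\nu)$ is inactive. No further null is created, and no derived fact mentions $a_i$ or $b_i$ with $i\ge2$.

## 7 The Complete Pipeline

Combining the preceding steps gives our main result.

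**Theorem 6.** *For each finite set $\Sigma$ of TGDs and EGDs and each base instance $B$ such that $\Sigma\cup B$ has a finite universal model, Algorithm 1 terminates and outputs precisely the answers to $Q$ on $\Sigma\cup B$. On arbitrary $\Sigma$ and $B$, it terminates iff $(\dagger)$ holds, and its output is then correct.*

Under the assumption of Benedikt et al., we can take $W=\emptyset$, and every chase sequence of $P$ is finite (Lemma A.2). Neither head requests nor retracts are needed in that case.

Condition $(\dagger)$ is strictly weaker than having a finite universal model. If we add $E(x,y)\to\exists z.E(y,z)$ and $E(a_1,b_1)$ to the running example, no finite universal model exists, but the derivation in Example 3 is unaffected.

## 8 Comparison with the Full Chase

We now compare the work done on $P$ with the work done on $\Sigma$. A non-auxiliary fact $R(\vec s)$ is *requested* in $M$ if $M\models m_R^\alpha(\vec s^{\,\alpha})$ for some $\alpha$. A term $s$ is requested if $M\models m_\approx(s)$, and an equality is requested if one of its terms is. The first result confirms that $P$ is goal-driven: unrequested data causes no inferences.

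**Proposition 7.** *Let $M$ be the result of a fair chase sequence of $P$ on $B$, and let $Y$ be a base instance of non-auxiliary relational facts that are not requested in $M$. Then no trigger of $P$ in $M\cup Y$ uses a fact of $Y$, and $M\cup Y$ is a universal model of $P\cup B\cup Y$.*

Pruning can enlarge a model, since nulls that the full chase would merge may stay apart. Watching all generating TGDs rules this out.

**Theorem 8.** *Let $W=W_{all}$, let $C$ be any finite universal model of $\Sigma\cup B$, and let $U$ be the instance computed by Algorithm 1. Then some homomorphism $U^-\to C$ maps distinct nulls to distinct nulls. In particular, $U$ has at most as many nulls as $C$.*

Searching for retracts is expensive. The last result shows that it can be omitted whenever the restricted chase was already guaranteed to terminate on the input.

**Theorem 9.** *Let $W=W_{all}$. For each fair chase sequence of $P$ on $B$, some fair chase sequence of $\Sigma$ on $B$ introduces every null that the former introduces. If the former is Datalog-first, the latter can be chosen Datalog-first too. Hence, if all fair chase sequences of $\Sigma$ on $B$ are finite, so are all those of $P$ on $B$, and the same holds for fair Datalog-first sequences.*

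## 9 Conclusion & Outlook

Goal-driven query answering with TGDs and EGDs is possible on every input on which some chase terminates, and the key is to request the heads of fired TGDs. We have not implemented the method. Head requests add auxiliary facts, and their practical cost remains to be measured. We have also not carried over the optimizations of Benedikt et al. that exploit unique names or bind both sides of an equality, and we have not treated second-order dependencies. We leave open whether one can preserve the existence of just one terminating restricted chase sequence. Theorem 6 handles such inputs through the core chase.

## Appendix: Proofs

### A.1 Properties of the Core Chase

In an instance built from a base instance by applying triggers, and in its retracts, every null occurs in a relational fact. A homomorphism therefore maps each such null to a term of the target instance. We use this without further comment.

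**Lemma A.1.** *Let $I\supseteq B$ use finitely many predicates and constants, and let $U$ be a model of $\Gamma\cup B$ for a rule set $\Gamma$. Let $v:I\to U$ and $u:U\to I$ be homomorphisms such that $g=uv$ maps the terms of $I$ into a finite set of terms of $I$. Then $I$ has a finite retract that is a model of $\Gamma\cup B$ and whose nulls are all $g$-images of nulls of $I$.*

*Proof.* On the terms of $I$, the powers of $g$ form a finite semigroup, so some $e=g^k$ with $k\ge1$ is idempotent. The retract $e(I)$ is finite, contains $B$, and has nulls of the required form.

Let $\sigma$ match a rule body $\lambda$ in $e(I)$, so that $e\sigma=\sigma$. Since $I\models e(I)$, we have $I\models\sigma(\lambda)$, and hence $U\models vg^{k-1}\sigma(\lambda)$. Thus $U$ satisfies the head under an extension of $vg^{k-1}\sigma$. Applying the homomorphism $eu:U\to e(I)$ shows that $e(I)$ satisfies the head under an extension of $ee\sigma=\sigma$. ∎

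*Proof of Proposition 1.* A retract of a sound instance is sound, so any returned instance is a finite universal model.

Conversely, let $U$ be a finite universal model. It maps into the result of the sequence and, being finite, into some member $I_i$. Also $I_i$ maps into $U$. By Lemma A.1, the procedure stops at $I_i$ at the latest.

Suppose that it stops at $I_j$. Then $U$ maps into the returned model, and so into $I_j$. Lemma A.1 gives a retract of $I_j$ that is a model and has at most as many nulls as $U$. ∎

### A.2 The Running Example

*Proof of Proposition 2.* (1) Suppose that rule (2) produces $R(a,\nu)$ and $T(\nu,\nu')$. Before the next generating step, rules (3) and (4) make $S(\nu,\nu)$ true. The trigger on $R(a,\nu)$ is then inactive, as witnessed by $y=\nu$ and $z=\nu'$. So rule (2) is applied at most once per base $R$-fact, and the sequence is finite.

On $B_n$, the $S$-successors of $b_1,\dots,b_n$ in the result of a fair such sequence form $n$ disjoint classes of nulls. In any universal model each $b_i$ has an $S$-successor. The model maps into this result, so these successors are distinct nulls.

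(2) In every model, rule (2) forces an infinite $S$-walk from $b_1$, so every finite model has an $S$-cycle modulo $\sim$. Without rule (4), all classes in the chase result are singletons. With (4) but without (3), the classes of nulls are the pairs $\{\nu,\nu'\}$, and all $S$-facts come from (2). In both cases each $S$-fact leads to a class created strictly later, where we count $\nu$ as created before $\nu'$. The chase result thus has no $S$-cycle, and no finite model maps into it.

(3) Skolemizing (2) yields the rule $R(w,f(w,x))\leftarrow R(w,x)$. Every abstraction of $B_n$ contains an $R$-fact, so the fixpoint in the relevance analysis is infinite.

If the analysis is skipped or uses constants, this rule is kept, since it derives facts that match the body of (1). The magic program guards it by $m_R^{\mathsf{bf}}(w)$ or $m_R^{\mathsf{ff}}$, and this guard is derived for $w=a_1$. Equalities are requested only for values of $w$ in (1), that is, for constants $a_i$. These occur in no $T$-fact, so (4) never fires. The chase therefore derives $R(a_1,f(a_1,b_1))$, $R(a_1,f(a_1,f(a_1,b_1)))$, and so on. ∎

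### A.3 Adequate Sets

*Proof of Proposition 3.* Only the adequacy of $W_{cyc}$ is not immediate from the definitions.

Triggers copy frontier values from anchors. By induction on the construction of $\mathsf{Sk}(\Sigma,B)$, a term of type $(\tau,y)$ therefore occurs in relational facts only at positions reachable by ordinary edges from a head position of $y$ in $\tau$. This gives the following property.

$(*)$ If a term of type $(\tau,y)$ is an argument of a term of type $(\tau',y')$, then every head position of $y'$ is reachable from some head position of $y$ by a path that ends in a special edge.

In $(*)$, $\tau'\in W_{cyc}$ implies $\tau\in W_{cyc}$, which proves (a).

For (b), a term of rank $k\ge1$ yields terms $t_1,\dots,t_k$ of types $(\tau_i,y_i)$ with $\tau_i\notin W_{cyc}$, each an argument of the next. Applying $(*)$ from $t_k$ downwards, we choose head positions $q_i$ of $y_i$ such that $q_{i+1}$ is reachable from $q_i$ through a special edge. If $q_i=q_j$ for some $i<j$, then $\tau_i\in W_{cyc}$, a contradiction. So $k$ is at most the number of positions. ∎

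### A.4 Correctness of the Relevance Analysis and the Magic Transformation

Let $\pi$ be a map on ground terms that fixes the constants of $\Sigma$ and satisfies $\pi(I^-)\subseteq I'$. Then $s\sim_I t$ implies $\pi(s)\sim_{I'}\pi(t)$. Hence $\pi$ sends triggers of $\Sigma$ in $I$, and matches of heads of $\Sigma$ in $I$, to triggers and matches in $I'$.

Call $I$ *covered* if $\eta(I^-)\subseteq\mathcal A$. Taking $\pi=\eta$ shows that applying a trigger of $\Sigma$ to a covered instance gives a covered instance. A null created by the rule $p_\tau(\vec x)\to\exists\vec y.\rho$ is given the type $(\tau,y)$, and its *parents* are the values of $\vec x$.

**Lemma A.2.** *Let $M$ be the result of a chase sequence of $P$ on $B$. Each step adds either only auxiliary facts or the facts produced by a trigger of $\Sigma$ in the current instance. Hence $M$ is covered and $M^-$ is sound for $\Sigma\cup B$. Moreover, let $\mathsf{sk}$ fix constants and send each null of type $(\tau,y)$ with parents $\vec a$ to $f_{\tau,y}(\mathsf{sk}(\vec a))$. Then $\mathsf{sk}$ is injective and $\mathsf{sk}(M^-)\subseteq\mathsf{Sk}(\Sigma,B)$.*

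*Proof.* A trigger for a rule with body $G\wedge\lambda$ from line 5 or 7 restricts to a trigger for $r$, since the anchors agree. A generating step uses a fact $p_\tau(\vec a)$. That fact was produced earlier from a trigger for $\tau$ with frontier values $\vec a$, and this is still a trigger. The claims about $\eta$, soundness, and $\mathsf{Sk}(\Sigma,B)$ follow by induction on the steps. Injectivity follows by induction too, because the trigger on $p_\tau(\vec a)$ is applied at most once. ∎

In the rest of this subsection, $M$ is the result of a chase sequence of $P$ on $B$ that need not be fair. We assume that $M$ is *saturated*, meaning that it satisfies all Datalog rules of $P$.

A term or non-auxiliary fact is *relevant* if its $\eta$-image is marked. It is *needed* in $M$ if it is relevant and requested in $M$. A *faithful extension* of $M$ is a covered instance $N\supseteq M$ such that $M\models F$ for each $F\in N$ that is needed in $M$. In particular, $M$ is a faithful extension of itself. In Lemmas A.3–A.6, $N$ is any faithful extension of $M$.

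**Lemma A.3.** *If $s$ is needed and $s\sim_N t$, then $s\sim_M t$, the term $t$ is needed, and every equality of $N$ that contains $t$ is needed.*

*Proof.* An equality of $N$ that contains a needed term is requested. By (R2), the equality and both of its terms are relevant. So the equality is needed and thus holds in $M$, which makes its other term requested and hence needed. The lemma follows by induction along a path of equalities from $s$ to $t$. ∎

**Lemma A.4.** *Suppose that $\mathsf{request}(G,\varphi,Z)$ was called, and let $(\sigma,\vec F)$ be a match of $\varphi$ in $N$ such that*

- *(i) $M\models\sigma(G)$;*
- *(ii) the facts $\vec F$ and the terms $\sigma(Z)$ are relevant; and*
- *(iii) wherever $\varphi$ has a term $t\notin Z$, the matched fact has exactly $\sigma(t)$.*

*Then the facts $\vec F$ and the terms $\sigma(Z)$ are needed, and $M\models\sigma(\varphi)$.*

*Proof.* Number the atoms and facts as in line 10. We show by induction on $j$ that $F_1,\dots,F_j$ and $\sigma(Z\cap V_j)$ are needed, and that $M\models\sigma(A_1\wedge\dots\wedge A_j)$. For $j=0$, this follows from (i), (ii), and line 11.

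For the step, let $A_j=R(\vec t)$ and $F_j=R(\vec s)$. At each position $k$ with $t_k\in V_{j-1}$ we have $s_k\sim_M\sigma(t_k)$. This holds by (iii) if $t_k\notin Z$, and by the induction hypothesis and Lemma A.3 otherwise. The rule from line 14 gives $M\models m_R^\gamma(\sigma(\vec t^{\,\gamma}))$, and so $M\models m_R^\gamma(\vec s^{\,\gamma})$. Thus $F_j$ is needed, and $M\models F_j$ by faithfulness.

Each variable of $A_j^\circ$ outside $V_{j-1}$ occurs exactly once. Let $\theta$ read the values of these variables from $F_j$ and agree with $\sigma$ on $V_{j-1}$. Then

$$M\models\theta(G\wedge A_1\wedge\dots\wedge A_{j-1}\wedge A_j^\circ).$$

Let $z\in Z\cap(V_j\setminus V_{j-1})$. By line 15, $\theta(z)$ is requested. We have $\theta(z)\sim_N\sigma(z)$, and marked terms are closed under $\sim_{\mathcal A}$ by (R2), so $\theta(z)$ is relevant by (ii). Lemma A.3 now shows that $\sigma(z)$ is needed, and that $s_k\sim_M\sigma(z)$ whenever $t_k=z$.

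At all remaining positions, $s_k=\sigma(t_k)$ by (iii). Hence $F_j\sim_M\sigma(A_j)$, and $M\models\sigma(A_j)$. ∎

**Lemma A.5.** *Let $\tau=\lambda\to\exists\vec y.\rho$ belong to $W$, and let $(\sigma,\vec F)$ be a match of $\rho$ in $N$ with $M\models p_\tau(\sigma(\vec x))$. Then the facts $\vec F$ and all terms of $\sigma(\rho)$ are needed, and $M\models\sigma(\rho)$.*

*Proof.* Since $p_\tau$ occurs in $P$, the rule $\tau$ is marked and line 8 was executed for it. We apply Lemma A.4 to that call. Condition (ii) holds by (R4), and (iii) is vacuous. ∎

**Lemma A.6.** *Let $(\sigma,\vec F)$ be a trigger for $r\in\Sigma$ in $N$.*

1. *If $r$ is a Datalog rule, applying the trigger gives a faithful extension of $M$.*
2. *If $M$ is a model of $P\cup B$ and the trigger is active in $N$, then it produces no needed fact. Applying it thus gives a faithful extension of $M$.*

*Proof.* The new instance is covered. Suppose that the trigger produces a needed fact. This fact is relevant, so (R3) shows that $r\in\Sigma'$ and that $\vec F$ and $\sigma(\mathsf{join}(r))$ are relevant.

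The fact is also requested. Fresh nulls do not occur in $M$, so the request binds no existential variable. Hence $M\models\sigma(G)$ for some guard $G$ of $r$. The predicate of $G$ occurs in $P$, so line 4 was executed for $r$ and $G$. A body term outside $\mathsf{join}(r)$ is a variable whose only occurrence is its anchor, so (iii) holds. Lemma A.4 gives $M\models\sigma(G\wedge\lambda)$.

If $r$ is a Datalog rule, then by line 5 all produced facts hold in $M$, which proves claim 1. If $M$ is a model of $P\cup B$, then by line 5 or 7 the head of $r$ holds in $M$ under an extension of $\sigma$. The trigger is then inactive in $N$, which proves claim 2. ∎

**Corollary A.7.** *The result $M$ of a fair chase sequence of $P$ on $B$ has a faithful extension that is a model of $\Sigma\cup B$.*

*Proof.* Run a fair chase sequence of $\Sigma$ starting from $M$. By Lemma A.6, all its members are faithful extensions, and hence so is their union. ∎

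*Proof of Theorem 4.* Take $M$ and its extension $N$ as in Corollary A.7. If $M\models Q(\vec a)$, then $\vec a$ is an answer on $\Sigma\cup B$, because $M^-$ is sound.

Conversely, let $\vec a$ be an answer on $\Sigma\cup B$. Then $N$ contains a fact $Q(\vec s)$ with $\vec s\sim_N\vec a$. This fact and its arguments are relevant by (R1), and the fact is requested by line 1. Faithfulness gives $M\models Q(\vec s)$. By line 1 again, each $s_i$ is requested, and hence needed. Lemma A.3 gives $\vec s\sim_M\vec a$, so $M\models Q(\vec a)$. ∎

### A.5 The Transformation Preserves Finite Universal Models

*Proof of Theorem 5.* The last claim holds because $M^-$ is sound, and so maps into any finite universal model of $\Sigma\cup B$.

($\Rightarrow$) Let $U$ be a finite universal model of $P\cup B$. There are homomorphisms $M\to U\to M$, and these are also homomorphisms $M^-\to U^-\to M^-$. Since $M^-$ is sound for $\Sigma\cup B$, so is $U^-$. This proves $(\dagger)$.

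($\Leftarrow$) Let $v:M^-\to C$ be a homomorphism, where $C$ is finite and sound for $\Sigma\cup B$. Take $N$ from Corollary A.7 and a homomorphism $u:C\to N$. Then $h=uv:M^-\to N$ is a homomorphism that takes finitely many values on the terms of $M$.

For each generating $\tau\notin W$ with head $\exists\vec y.\rho$, and each tuple $\vec b$ with $M\models p_\tau(\vec b)$, fix a tuple $w_\tau(\vec b)$ such that $M\models\rho(\vec b,w_\tau(\vec b))$. This is possible because $M$ is a model of $P\cup B$.

We define a map $g$ along the chase sequence $M_0,M_1,\dots$ that yields $M$. It fixes constants. If a step for $\tau$ creates the nulls $\vec\nu$ with parents $\vec a$, we set

$$g(\vec\nu)=\begin{cases}h(\vec\nu)&\text{if }\tau\in W,\\ w_\tau(g(\vec a))&\text{if }\tau\notin W.\end{cases}$$

*Claim 1: $g$ is a homomorphism $M\to M$.* We show by induction that it is a homomorphism $M_i\to M$. This is clear for $M_0=B$.

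If the next step applies a Datalog rule of $P$ under $\sigma$, then $M$ satisfies the body under $g\sigma$ by the induction hypothesis. So $M$ also satisfies the head under $g\sigma$.

Otherwise the step adds $\rho(\vec a,\vec\nu)$ for some $p_\tau(\vec a)\in M_i$, and the induction hypothesis gives $M\models p_\tau(g(\vec a))$. If $\tau\notin W$, then $M\models\rho(g(\vec a),g(\vec\nu))$ by the choice of $w_\tau$.

Now let $\tau\in W$. By Lemma A.2 and condition (a) of Definition 1, each term of $\vec a$ is a constant or a null created by a watched TGD. Thus $g(\vec a)=h(\vec a)$. Since $\rho(\vec a,\vec\nu)\subseteq M^-$, we have $N\models\rho(h(\vec a),h(\vec\nu))$. Lemma A.5 yields $M\models\rho(h(\vec a),h(\vec\nu))$, which is $M\models\rho(g(\vec a),g(\vec\nu))$.

*Claim 2: $g$ takes finitely many values on the terms of $M$.* Give each term $t$ of $M$ the rank of $\mathsf{sk}(t)$. On terms of rank 0, $g$ agrees with $h$, so it takes finitely many values there. The value of $g$ on a null of rank $k+1$ is determined by the type of the null and the values of $g$ on its parents, which have rank at most $k$. By induction, $g$ takes finitely many values on each rank. The ranks are bounded by condition (b).

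Finally, we apply Lemma A.1 with $\Gamma=P$, with $I=U=M$, and with $g$ and the identity as the two homomorphisms. It gives a finite retract of $M$ that is a model of $P\cup B$. As a retract of a universal model, it is universal. ∎

### A.6 Final Correctness Argument

*Proof of Theorem 6.* Step 1 of Algorithm 1 can be carried out by Proposition 3. Step 2 terminates because $\mathcal A$ is finite, and step 3 terminates because there are finitely many magic predicates. By Proposition 1 and Theorem 5, step 4 terminates iff $(\dagger)$ holds, and in particular whenever $\Sigma\cup B$ has a finite universal model. It then returns a finite universal model of $P\cup B$. By Theorem 4, step 5 outputs precisely the answers on $\Sigma\cup B$. ∎

### A.7 Comparison with the Full Chase

*Proof of Proposition 7.* Adding $Y$ does not change $\sim_M$. All $Q$-facts are requested, so none belongs to $Y$, which settles the rules from line 1.

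Every other body in $P$ with a non-auxiliary atom has the form $G\wedge A_1\wedge\dots\wedge A_j$ for some call of $\mathsf{request}$, possibly with $A_j^\circ$ in place of $A_j$. The atom $G$ can be matched only in $M$. If $G,A_1,\dots,A_{i-1}$ are matched in $M$, then by line 14 the fact matching the next atom is requested, and so it is not in $Y$. By induction, no trigger uses $Y$.

Hence $M\cup Y$ is a model of $P\cup B\cup Y$. It is sound because it arises from $B\cup Y$ by applying triggers. ∎

*Proof of Theorem 8.* Take $M$, $v:M^-\to C$, $u$, and $g$ as in the proof of Theorem 5. Since $W=W_{all}$, we have $g=uv$ on all terms of $M$. Both $U$ and $M$ are universal models of $P\cup B$, so there are homomorphisms $\phi:U\to M$ and $\psi:M\to U$.

Apply Lemma A.1 to the homomorphism $\psi g\phi:U\to U$. It gives a finite universal model whose nulls are all $\psi g\phi$-images of nulls of $U$. By Proposition 1, $U$ has the least possible number of nulls, so $\psi g\phi=\psi uv\phi$ permutes the nulls of $U$. Therefore $v\phi$ is injective on these nulls and sends none of them to a constant. It is the required homomorphism $U^-\to C$. ∎

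*Proof of Theorem 9.* We replay the given sequence using the rules of $\Sigma$. We insert further steps to achieve fairness, and we show that they never block a replayed generating step.

Let the given sequence be $M_0,M_1,\dots$ with result $M$. If it is finite, we repeat its last member forever. In the Datalog-first case, let $K(I)$ be the least superset of $I$ closed under all triggers, active or not, of the Datalog rules of $\Sigma$. In the general case, let $K(I)=I$. The operator $K$ is monotone and idempotent, commutes with unions of chains, preserves finiteness, and adds no nulls. By Lemma A.6(1), it preserves being a faithful extension of a saturated instance.

*Construction.* We build finite sets $\emptyset=X_0\subseteq X_1\subseteq\cdots$ of non-auxiliary facts such that $M\cup X_i$ is covered and no fact of $X_i$ is needed in $M$. Put

$$L_i=K(M_i^-\cup X_i),\qquad L_i'=K(M_i^-\cup X_{i+1}).$$

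We queue the triggers of $\Sigma$ in order of their first appearance in $L_0,L_1,\dots$. In round $i$ we remove the first trigger from the queue, if there is one. If it is active in $K(M\cup X_i)$, we obtain $X_{i+1}$ by adding the facts it produces to $X_i$, using nulls outside $M\cup X_i$. In all other cases $X_{i+1}=X_i$. Since $K(M\cup X_i)$ is a faithful extension of $M$, Lemma A.6(2) maintains the invariant.

Consider the chain

$$B\subseteq L_0\subseteq L_0'\subseteq L_1\subseteq L_1'\subseteq\cdots.$$

Each inclusion is realized by applying finitely many triggers of $\Sigma$. These are the trigger taken from the queue, the trigger that Lemma A.2 provides for the step from $M_i$ to $M_{i+1}$, and the Datalog triggers that compute $K$.

The union of the chain is $K(M^-\cup\bigcup_iX_i)$. It is a model of $\Sigma\cup B$, because each of its triggers leaves the queue in some round $i$, and is then either applied or already inactive in $K(M\cup X_i)$.

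*All generating steps in the chain are active.* A queued trigger that is applied in round $i$ is active in $K(M\cup X_i)$, and hence in its subset $L_i$.

Now suppose that the step from $M_i$ to $M_{i+1}$ is generating and uses $p_\tau(\vec a)$. Its nulls are fresh for $L_i'$, since the only nulls of $M$ that occur in $X_{i+1}$ belong to $M_i$. Assume for a contradiction that the head conjunction $\rho$ of $\tau$ has a match $(\sigma,\vec F)$ in $L_i'$ with $\sigma(\vec x)=\vec a$.

- In the Datalog-first case, $M_i$ is saturated. No fact of $X_{i+1}$ is needed in $M$, so none is needed in $M_i$. Thus $K(M_i\cup X_{i+1})$ is a faithful extension of $M_i$ that contains $L_i'$. Lemma A.5, applied to $M_i$, gives $M_i\models\sigma(\rho)$.
- In the general case, we apply Lemma A.5 to $M$ and its faithful extension $M\cup X_{i+1}$. The facts $\vec F$ and the terms of $\sigma(\rho)$ are needed in $M$. By Lemma A.3, so is every equality on a path in $L_i'$ that starts at one of these terms. None of these facts lies in $X_{i+1}$, so all of them lie in $M_i$. Again $M_i\models\sigma(\rho)$.

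Both cases contradict the fact that the trigger on $p_\tau(\vec a)$ is active in $M_i$.

*Conclusion.* An inactive Datalog step adds only facts that already hold. We delete all such steps and adjust the remaining triggers within the classes of $\sim$. This does not change which facts hold at any stage. The outcome is a fair chase sequence of $\Sigma$ on $B$ that introduces all nulls of $M$. In the Datalog-first case, generating steps are applied only to instances that satisfy all Datalog rules, so the new sequence is Datalog-first.

Finally, an infinite chase sequence of $P$ introduces infinitely many nulls, because every step adds a new fact. The corresponding sequence of $\Sigma$ is then infinite as well. ∎
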